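# Minimax estimation of integral functionals of a density and its derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate for estimating $\int\varphi(x,f,\nabla f,\dots,\nabla^kf)\,dx$ from a sample from a density $f$ on the $d$-dimensional cube or torus, for every smooth integrand $\varphi$. The density is bounded away from zero and belongs to a Hölder ball of known order $s>k$. For the lower bound the model must be large enough and the functional nonconstant. The exponent is an explicit minimum, computed from the Euler–Lagrange expression of $\varphi$ and its boundary terms. It need not come from the linear or quadratic part of the functional. For the expected determinant of the observed information on the torus, each of the Taylor terms of degree $1,\dots,d+1$ sets the rate on its own interval of values of $s$.

**AMS subject classifications:** Primary 62G05; 62G20; 62C20

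**Keywords and phrases:** Nonlinear functional; Minimax rate; $U$-statistic; Euler–Lagrange expression; Hessian determinant

## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent observations with density $f$ on $X$, which is either the cube $[0,1]^d$ or the torus $\mathbb R^d/\mathbb Z^d$. The density lies in a Hölder ball of order $s$, and the target is

$$T(f)=\int_X\varphi\big(x,\partial f(x)\big)\,dx. \tag{1.1}$$

Here $\partial f$ lists $f$ and its partial derivatives, and $\varphi$ is a known smooth function that involves derivatives of order at most $k$.

The benchmark for the root mean square error is the rate of a quadratic functional,

$$n^{-1/2}+n^{-4(s-k)/(4s+d)}. \tag{1.2}$$

For $d=1$, Bickel and Ritov [2] found it for $\int(f^{(k)})^2$. Birgé and Massart [3] showed that it is a lower bound for nondegenerate $\varphi$, attained it in the root-$n$ range, and gave extensions to $d>1$. Laurent [8, 9] constructed efficient estimators, and attained (1.2) below the root-$n$ range for $d=1$, $k\ge1$. Kerkyacharian and Picard [7] did so for $d=1$, $k=0$, and Tchetgen, Li, Robins and van der Vaart [15] for integer powers $\int f^p$ in any dimension. Later work covers adaptation [11] and a class of regular functionals that includes eigenvalues of weighted Laplacians [4]. In all these results the terms of degree three and higher may complicate the estimator, but they do not change the rate.

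We find the rate for every smooth $\varphi$, and show that such terms can change it. On the torus the answer is as follows. Let $E$ be the Euler–Lagrange expression of $\varphi$, which is the influence function of $T$ up to centering. Let $D_q$ be the largest total order of $q-1$ derivatives of $f$ with respect to which $E$ has a nonzero mixed partial derivative. Then the minimax rate is

$$\max_{q\ge1}\ n^{-q(qs-D_q)/(2qs+(q-1)d)}. \tag{1.3}$$

This holds if $s>k$, the density is bounded away from zero, the model is large enough and $T$ is not constant on it. For polynomial $\varphi$ the density may vanish, and it suffices that $qs>D_q$ for all $q$. On the cube every face contributes similar terms.

Formula (1.3) has three consequences, under the same conditions.

* Root-$n$ estimation is possible exactly when $s\ge D_2+d/4$, where $D_2$ is the differential order of the influence function.
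* For nondegenerate $\varphi$ and $s>k$, the rate is (1.2) for all $k$ and $d$.
* Terms of arbitrarily high degree can set the rate. The functional $\mathbb E_f\det(-\nabla^2\log f(Z_1))$, which is the Fisher information when $d=1$, passes through $d+1$ regimes as $s$ ranges over $(2,\infty)$.

The estimator follows [7], [13] and [15] in splitting multilinear forms into resolution blocks and discarding the blocks that are too noisy. The lower bound uses priors with matching moments, as in [6] and [10], and conditioning on cells, as in [3] and [14]. The new step is to control the cancellations that integration by parts creates, at all degrees and all combinations of resolutions, and to show that the resulting bound is attained.

Some related rates arise from other mechanisms. Rates that depend on the power occur for $L_p$-norms over Nikolskii classes on $\mathbb R^d$ [6], and rates slower than the quadratic one were conjectured in [13] for regression with a rough design density. Our simplest boundary term has the rate that Chen and Gao [5] obtained for integrals over submanifolds. We do not consider adaptation to $s$ or exact constants.

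Section 2 describes the smoothing kernels and Section 3 defines the orders that enter the rate. Section 4 gives the estimator, the theorem and its corollaries, which are proved in Section 5.

The norm $\|f\|_s$ is the largest supremum norm of a derivative of order less than $s$, plus the largest Hölder constant, of exponent $s+1-\lceil s\rceil$, of a derivative of order $\lceil s\rceil-1$. The model and the minimax risk are

$$\mathcal F=\Big\{f:\ \int f=1,\ f\ge b,\ \|f\|_s\le L\Big\},\qquad R_n=\inf_{\tilde T}\sup_{f\in\mathcal F}\big(\mathbb E_f(\tilde T-T(f))^2\big)^{1/2}.$$

The *faces* of the cube are its closed faces of dimensions $0,\dots,d$, including $X$. The only face of the torus is $X$. Integrals over a face $F$ are relative to Lebesgue measure of dimension $\dim F$, so that over a vertex they are evaluations. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, on $f\in\mathcal F$ or on resolution levels, and $n$ is taken large. We put $\tau=s+d/2$.

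## 2. Kernels

We use smooth kernels $K_N(x,z)$, $N\ge3$, and write $K_Nf(x)=\int K_N(x,z)f(z)\,dz$. For every multi-index $\alpha$ they satisfy

$$|\partial_x^\alpha K_N(x,z)|\lesssim N^{d+|\alpha|}\,1\{|x-z|_\infty\le1/N\}, \tag{2.1}$$

$$\big\|\partial^\alpha K_Nf-1_{\{|\alpha|<s\}}\,\partial^\alpha f\big\|_\infty\lesssim N^{|\alpha|-s}\|f\|_s. \tag{2.2}$$

To construct them, take a smooth $w$ supported in $(0,1)$ with $\int w=1$ and $\int t^jw(t)\,dt=0$ for $1\le j<s$. Take a smooth $\chi$ equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. On the cube put

$$K_N(x,z)=\prod_{i=1}^dN\Big[\chi(x_i)\,w\big(N(z_i-x_i)\big)+(1-\chi(x_i))\,w\big(N(x_i-z_i)\big)\Big].$$

On the torus replace $\chi$ by $1$ and periodize.

Property (2.1) is immediate. The kernel reproduces polynomials of degree less than $s$. Hence, if $P$ is the Taylor polynomial of $f$ at $x$ of degree $\lceil s\rceil-1$,

$$\partial^\alpha K_Nf(x)-\partial^\alpha P(x)=\int\partial_x^\alpha K_N(x,z)\,(f-P)(z)\,dz=O\big(N^{|\alpha|-s}\|f\|_s\big).$$

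This is (2.2). For $f\in C^\infty(X)$, the substitution $z_i=x_i\pm t_i/N$ shows that $K_Nf\to f$ together with all derivatives.

## 3. Orders of the variations

Let $y_\alpha$ be the variable that stands for $\partial^\alpha f$. We assume that $\varphi(x,y)$ depends only on $x$ and the $y_\alpha$ with $|\alpha|\le k$, and is $C^\infty$ on $X\times\{y_0>0\}$. As usual in the calculus of variations [12], the total derivatives are

$$\mathcal D_i=\frac{\partial}{\partial x_i}+\sum_\alpha y_{\alpha+e_i}\frac{\partial}{\partial y_\alpha},$$

where $e_i$ is the $i$th unit vector.

For a face $F$ let $e_F\in\{0,1\}^d$ indicate the coordinates that are constant on $F$. Call a multi-index $\nu$ *normal* to $F$ if it is supported on these coordinates. For such $\nu$ define

$$E_{F,\nu}=\pm\sum_{\alpha\ge\nu+e_F}(-\mathcal D)^{\alpha-\nu-e_F}\frac{\partial\varphi}{\partial y_\alpha}, \tag{3.1}$$

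with the minus sign if an odd number of the constant coordinates equal $0$. Integration by parts in one coordinate after another gives, for smooth $g>0$ and smooth $v$,

$$T'_g[v]=\sum_F\sum_{\nu}\int_FE_{F,\nu}(x,\partial g)\,\partial^\nu v.$$

The Euler–Lagrange expression is $E=E_{X,0}$.

For a tuple $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_q)$ of multi-indices, with $\alpha_1$ normal to $F$, put

$$c_{F,\boldsymbol\alpha}=\frac{\partial^{\,q-1}E_{F,\alpha_1}}{\partial y_{\alpha_2}\cdots\partial y_{\alpha_q}},\qquad|\boldsymbol\alpha|=\sum_i|\alpha_i|.$$

Differentiating the first variation $q-1$ more times yields

$$T^{(q)}_g=\sum_F\Lambda^g_{q,F},\qquad\Lambda^g_{q,F}[v_1,\dots,v_q]=\sum_{\boldsymbol\alpha}\int_Fc_{F,\boldsymbol\alpha}(x,\partial g)\prod_{i=1}^q\partial^{\alpha_i}v_i. \tag{3.2}$$

The form $T^{(q)}_g$ is symmetric, although the individual forms $\Lambda^g_{q,F}$ need not be.

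Call $\boldsymbol\alpha$ *active* on $F$ if $c_{F,\boldsymbol\alpha}$ does not vanish identically on $F\times\{y_0>0\}$. Define

$$D_{q,F}=\max\{|\boldsymbol\alpha|:\ \boldsymbol\alpha\text{ has length }q\text{ and is active on }F\},$$

with $\max\emptyset=-\infty$, and

$$\gamma_{q,F}=qs-D_{q,F},\qquad a_{q,F}=\frac{q\,\gamma_{q,F}}{q(2s+d)-\dim F},\qquad a=\frac12\wedge\min_{q\ge1,\,F}a_{q,F}. \tag{3.3}$$

We record three facts.

**(O1)** Deleting any of $\alpha_2,\dots,\alpha_q$ from an active tuple leaves an active tuple. In particular $D_{q,X}\le(q-1)D_{2,X}$ for $q\ge2$.

**(O2)** Each $E_{F,\nu}$ involves only $y_\beta$ with $|\beta|\le2k$, and is a polynomial in those with $|\beta|>k$.

**(O3)** $D_{q,F}\le qk-(d-\dim F)$.

The first holds because the derivatives of the zero function vanish. For the others, give $y_\beta$ the weight $(|\beta|-k)_+$. A total derivative raises the weight of a monomial by at most one. So $E_{F,\nu}$ is a polynomial in the variables of positive weight, of total weight at most $k-|\nu|-(d-\dim F)$. This gives (O2). An active tuple with $\alpha_1=\nu$ must have $\sum_{i\ge2}(|\alpha_i|-k)_+$ bounded by the same number, which gives (O3).

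## 4. Main result

We work under either of two conditions.

**(I)** $s>k$ and $b>0$.

**(II)** $\varphi$ is a polynomial in $y$, $b\ge0$, $s>0$, and $\gamma_{q,F}>0$ for all $q$ and $F$.

By (O3), condition (II) holds for polynomial $\varphi$ whenever $s>k$, but it may also hold for smaller $s$. In that case $T(f)$ is defined as $\lim_{J\to\infty}T(K_{2^J}f)$. This agrees with (1.1) for smooth $f$, and the proof shows that the limit exists. Under either condition all $\gamma_{q,F}$ are positive and $\gamma_{q,F}\to\infty$ as $q\to\infty$. Since $a_{q,F}\ge\gamma_{q,F}/(2s+d)$, only finitely many $q$ matter in (3.3).

Under (I) fix an integer $Q$ with $Q(s-k)\ge2s+d$. Under (II) let $Q\ge1$ be at least the degree of $\varphi$. Split the sample into parts $0,1,\dots,Q$ of size $\lfloor n/(Q+1)\rfloor$. Let $\hat K^i_N(x)$ be the average of $K_N(x,Z_t)$ over part $i$. Let $N_0$ be the largest power of two not exceeding $n^{1/(2s+d)}$, and put

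$$N_l=2^lN_0,\qquad M=N_0^{1/2},\qquad g=\hat K^0_M.$$

For $1\le i\le Q$ and $l\ge1$ define

$$\hat u^i_0=\hat K^i_{N_0}-g,\qquad\hat u^i_l=\hat K^i_{N_l}-\hat K^i_{N_{l-1}}.$$

A *block* of length $q$ is a vector of integer levels $\mathbf l=(l_1,\dots,l_q)$ with $l_1\ge\dots\ge l_q\ge0$. Its weight $\omega_{\mathbf l}\le1$ is the number of its distinct rearrangements divided by $q!$. Put

$$V_F(\mathbf l)=2^{\tau(l_1+\dots+l_q)}\,N_{l_1}^{-\dim F/2}.$$

The estimator is

$$\hat T=T(g)+\sum_{q=1}^Q\sum_F\ \sum_{\mathbf l:\,V_F(\mathbf l)\le1}\omega_{\mathbf l}\,\Lambda^g_{q,F}\big[\hat u^1_{l_1},\dots,\hat u^q_{l_q}\big], \tag{4.1}$$

truncated to $[-n,n]$. Under (I) we set $\hat T=0$ if $g$ is not positive. The sum is finite because $\tau>d/2$.

**Theorem 4.1.** *Assume (I) or (II), and let $a$ be given by (3.3).*

(i) *The estimator (4.1) satisfies $\sup_{f\in\mathcal F}\mathbb E_f(\hat T-T(f))^2\lesssim n^{-2a}$.*

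(ii) *Suppose that $T$ is not constant on $\mathcal F$, and that $b$ is small enough and $L$ large enough, depending on $\varphi$ and $s$. Then $R_n\asymp n^{-a}$. If $\varphi$ and its derivatives in $x$ are real analytic in $y$, then any $b<1<L$ allowed by (I) or (II) will do.*

The exponent is most easily read from a block whose $q$ factors all have resolution $N$. On a face of dimension $m$, we bound its size by a multiple of $N^{-\gamma_{q,F}}$. The bound for its standard deviation carries the further factor $V_F\asymp(N^{2s+d}/n)^{q/2}N^{-m/2}$. The two balance at $N=n^{q/(q(2s+d)-m)}$, where both are of order $n^{-a_{q,F}}$. The proof shows that blocks of mixed resolutions are never worse, even though the coefficients in (3.2) may involve derivatives that $f$ does not have.

**Corollary 4.1.** *Under the conditions of Theorem 4.1(ii), $R_n\asymp n^{-1/2}$ if and only if no tuple is active on a face $F\ne X$ and*

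$$s\ge D_{2,X}+d/4.$$

*If in addition this inequality is strict, there is an estimator $\tilde T$ such that, with $E_f=E(\cdot,\partial f)$,*

$$\tilde T-T(f)=\frac1n\sum_{t=1}^nE_f(Z_t)-\int E_f\,f+o_P(n^{-1/2}).$$

Call $\varphi$ *nondegenerate* if

$$\sum_{|\alpha|=|\beta|=k}\frac{\partial^2\varphi}{\partial y_\alpha\partial y_\beta}(x,y)\,\zeta^{\alpha+\beta}$$

does not vanish identically in $x$, $y$ and $\zeta\in\mathbb R^d$.

**Corollary 4.2.** *Under the conditions of Theorem 4.1(ii), if $s>k$ and $\varphi$ is nondegenerate, then*

$$R_n\asymp n^{-1/2}+n^{-4(s-k)/(4s+d)}+\sum_{F\ne X}n^{-(s-D_{1,F})/(2s+d-\dim F)}.$$

The last sum is absent on the torus, and on the cube when $k=0$. Thus the rate of [15] is the case $\varphi=y_0^p$. For the Fisher information $\int|\nabla f|^2/f$ on the cube, with $s>1$ and $0<b<1<L$, the rate is $n^{-s/(2s+1)}+n^{-4(s-1)/(4s+d)}$.

**Corollary 4.3.** *Let $X$ be the torus and $0<b<1<L$. Consider either*

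$$T(f)=\int f\det(-\nabla^2\log f)\ \text{ with }s>2,\qquad\text{or}\qquad T(f)=\int f\det\nabla^2f\ \text{ with }s>\frac{2d}{d+1}.$$

*Then $R_n\asymp n^{-a}$, where*

$$a=\min_{1\le q\le d+1}\frac{q\,(qs-2q+2)}{2qs+(q-1)d}.$$

*There are numbers $2+d/4=s_1>s_2>\dots>s_d>2$ such that the unique minimizer is $1$ for $s>s_1$, is $q$ for $s_q<s<s_{q-1}$ $(2\le q\le d)$, and is $d+1$ for $s<s_d$.*

For example, in the plane the exponent is $1/2$ for $s\ge5/2$. It is $(2s-2)/(2s+1)$ between $s_2=(11+\sqrt{217})/12\approx2.14$ and $5/2$. Below $s_2$ it is the cubic exponent $(9s-12)/(6s+4)$.

## 5. Proofs

We give four lemmas, and then prove the theorem and the corollaries. Condition (I) or (II) is in force throughout.

Put $\kappa=2\tau a$, so that $N_0^{-\kappa}\asymp n^{-a}$. For a face $F$ of dimension $m$ and finite $\gamma_{j,F}$, put

$$\rho_{j,F}=j\tau-\frac m2,\qquad\theta_{j,F}=\frac{\gamma_{j,F}}{\rho_{j,F}},\qquad\kappa_{j,F}=2\tau a_{j,F}.$$

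Since $\gamma_{j,F}\le js$, we have $0<\theta_{j,F}\le1$, with equality only if $j=1$ and $m=d$. Moreover,

$$\kappa\le\kappa_{j,F}=\frac{\gamma_{j,F}}{1-m/(2j\tau)}=\gamma_{j,F}+\theta_{j,F}\,\frac m2\le\gamma_{j,F}+\frac m2. \tag{5.1}$$

**Lemma 5.1.** *Let $\xi=\hat K^i_N-K_Nf$. For a face $F$ of dimension $m$ and $h\in L_2(F)$,*

$$\mathbb E\big(\partial^\alpha\xi(x)\big)^2\lesssim\frac{N^{2|\alpha|+d}}n,\qquad\mathbb E\Big(\int_Fh\,\partial^\alpha\xi\Big)^2\lesssim\frac{N^{2|\alpha|+d-m}}n\int_Fh^2.$$

*Proof.* Bound each variance by a second moment, and $f$ by $L$. The first inequality then follows from (2.1). For the second, (2.1) gives

$$\sup_z\int_F|\partial^\alpha_xK_N(x,z)|\,dx\lesssim N^{|\alpha|+d-m},\qquad\sup_x\int_X|\partial^\alpha_xK_N(x,z)|\,dz\lesssim N^{|\alpha|}.$$

By the Cauchy–Schwarz inequality, $\int_X\big(\int_Fh(x)\,\partial_x^\alpha K_N(x,z)\,dx\big)^2dz$ is at most $\int_Fh^2$ times the product of these two suprema. ■

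Let $\Omega$ be the event that $\|\partial^\alpha(g-K_Mf)\|_\infty\le M^{|\alpha|-s}$ for all $|\alpha|\le2k$. At a fixed point, Bernstein's inequality bounds the probability of half this deviation by $2\exp(-cnM^{-2s-d})\le2\exp(-c\sqrt n)$. The functions involved have Lipschitz constants polynomial in $n$. A union bound over a grid therefore shows that $\mathbb P(\Omega^c)$ is smaller than any power of $1/n$.

In the next two lemmas we condition on part $0$ of the sample and assume that $\Omega$ holds. The conditional means of the $\hat u^i_l$ are

$$u_0=K_{N_0}f-g,\qquad u_l=K_{N_l}f-K_{N_{l-1}}f.$$

By (2.2), for $|\alpha|\le2k$,

$$\|\partial^\alpha g\|_\infty+\|\partial^\alpha u_0\|_\infty\lesssim N_0^{(|\alpha|-s)_+},\qquad\|\partial^\alpha u_l\|_\infty\lesssim N_l^{|\alpha|-s}\quad(l\ge1). \tag{5.2}$$

Under (I) we also have $g\ge b/2$.

Fix $q$ and a face $F$ of dimension $m$ on which some tuple of length $q$ is active; otherwise $\Lambda^g_{q,F}=0$. We drop $F$ from the notation. For a block $\mathbf l$, let $p$ be the number of positive levels, with $p=1$ if $\mathbf l=0$. Set $l_{q+1}=0$ and

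$$r_j=l_j-l_{j+1},\qquad\gamma^*_p=\min_{j\ge p}\gamma_j,\qquad B(\mathbf l)=N_0^{-\gamma_p^*}\,2^{-\sum_{j\le p}\gamma_jr_j}.$$

In these variables $V(\mathbf l)=N_0^{-m/2}\,2^{\sum_{j\le p}\rho_jr_j}$. Given an active tuple $\boldsymbol\alpha$, define

$$\sigma_i=N_{l_i}^{|\alpha_i|-s}\quad(i\le p),\qquad\sigma_i=N_0^{(|\alpha_i|-s)_+}\quad(i>p).$$

The following lemma is the key estimate. It shows that the growth of a coefficient of one variation is controlled by the orders of the other variations.

**Lemma 5.2.** *For every active tuple $\boldsymbol\alpha$ and every block $\mathbf l$ of length $q$,*

$$\sup_{x\in F}\big|c_{\boldsymbol\alpha}(x,\partial g(x))\big|\,\prod_{i=1}^q\sigma_i\lesssim B(\mathbf l).$$

*Proof.* The function $c_{\boldsymbol\alpha}$ is a polynomial in the $y_\beta$ with $|\beta|>s$. This follows from (O2) under (I), and from the assumption under (II). By (5.2) the coefficients of this polynomial are bounded at $(x,\partial g(x))$.

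If the coefficient of a monomial $y_{\beta_1}\cdots y_{\beta_t}$ does not vanish identically on $F$, then $(\boldsymbol\alpha,\beta_1,\dots,\beta_t)$ is active. By (5.2) it suffices to bound, for each such monomial,

$$N_0^{\sum_i(|\beta_i|-s)}\prod_{i=1}^q\sigma_i=N_0^{\,e}\ \prod_{j\le p}2^{\,r_j\sum_{i\le j}(|\alpha_i|-s)}.$$

Here $e$ is the sum of $|\beta|-s$ over the entries $\beta$ of the tuple that consists of $\alpha_1,\dots,\alpha_p$, the $\alpha_i$ with $i>p$ and $|\alpha_i|>s$, and $\beta_1,\dots,\beta_t$. By (O1) this tuple is active. Its length is at least $p$, so $e\le-\gamma_p^*$. Likewise $(\alpha_1,\dots,\alpha_j)$ is active, so $\sum_{i\le j}(|\alpha_i|-s)\le-\gamma_j$. ■

Write $\xi_i=\hat u^i_{l_i}-u_{l_i}$. For $A\subset\{1,\dots,q\}$, let $W_A(\mathbf l)$ be $\Lambda^g_{q,F}$ evaluated at $\xi_i$ in the positions $i\in A$ and at $u_{l_i}$ in the others. The statistic for the block $\mathbf l$ in (4.1) is $\sum_AW_A(\mathbf l)$, and its mean is $W_\emptyset(\mathbf l)$.

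**Lemma 5.3.** *If $\mathbf l\ne0$, then $|W_\emptyset(\mathbf l)|\lesssim B(\mathbf l)$. If $A\neq\emptyset$, and either $\mathbf l\ne0$ or $1\in A$, then*

$$\big(\mathbb E\,W_A(\mathbf l)^2\big)^{1/2}\lesssim B(\mathbf l)V(\mathbf l).$$

*Proof.* Consider one active tuple in (3.2). In all the stated cases, (5.2) gives $\|\partial^{\alpha_i}u_{l_i}\|_\infty\lesssim\sigma_i$ for $i\notin A$. The first assertion now follows from Lemma 5.2.

For the second, note that $N_{l_i}^{|\alpha_i|+d/2}n^{-1/2}\lesssim\sigma_i2^{\tau l_i}$. Let $i_0=\min A$. Condition on the $\xi_i$ with $i\neq i_0$. Apply the second inequality of Lemma 5.1 to $\xi_{i_0}$, with $h$ the product of the coefficient and all other factors. Then bound $\mathbb E\,h(x)^2$ by independence and the first inequality of Lemma 5.1. With Lemma 5.2 this gives

$$\big(\mathbb E\,W_A(\mathbf l)^2\big)^{1/2}\lesssim B(\mathbf l)\,N_{l_{i_0}}^{-m/2}\prod_{i\in A}2^{\tau l_i}.$$

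If $i_0=1$, the factor after $B(\mathbf l)$ is at most $V(\mathbf l)$. Otherwise it is at most $V(\mathbf l)\,2^{-\tau l_1}(N_{l_1}/N_0)^{m/2}\le V(\mathbf l)$. ■

**Lemma 5.4.** *Let $1\le p\le q$ and $(p,m)\ne(1,d)$. The sum of $B(\mathbf l)\min(1,V(\mathbf l))$ over the blocks with exactly $p$ positive levels is $O(N_0^{-\kappa})$.*

*Proof.* We sum over all integers $r_1,\dots,r_p\ge0$. If $m=0$, the sum of $B(\mathbf l)$ alone is $O(N_0^{-\gamma_p^*})$, and $\gamma_p^*\ge\kappa$ by (5.1).

Let $m>0$. Then $\theta=\min_{j\le p}\theta_j$ lies in $(0,1)$, and

$$B\min(1,V)=N_0^{-\gamma_p^*-\theta m/2}\ \min\big(V^{-\theta},V^{1-\theta}\big)\prod_{j\le p}2^{-(\theta_j-\theta)\rho_jr_j}.$$

The middle factor decays exponentially in $|\log V|$. If only one index minimizes $\theta_j$, the sum over the corresponding $r_j$ is bounded uniformly in the other variables, and the remaining sums are geometric. If several indices minimize $\theta_j$, the sum over their variables is $O((\log n)^{p-1})$ instead. So the total is $O(N_0^{-\gamma_p^*-\theta m/2})$, with a logarithmic factor only in the case of a tie.

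Let $j\le p$ be the smallest minimizer of $\theta_j$, and let $i\ge p$ satisfy $\gamma_i=\gamma_p^*$. The exponent to be bounded from below is

$$\gamma_i+\frac{\gamma_j}{\rho_j}\,\frac m2.$$

If $\gamma_i>\gamma_j$, it is strictly larger than $\kappa_j$. If $\gamma_i\le\gamma_j$, it is at least $\gamma_i+\gamma_im/(2\rho_i)=\kappa_i$, and strictly larger when $j<i$. A tie forces $j<p\le i$. In that case the inequality is strict, which absorbs the logarithm. ■

**Proof of Theorem 4.1(i).** Work conditionally on part $0$, on the event $\Omega$. Expand $T(K_{N_J}f)$ around $g$ to order $Q$, using $K_{N_J}f-g=\sum_{l\le J}u_l$. Under (II) there is no remainder. Under (I) the derivatives of $K_{N_J}f-g$ up to order $k$ are $O(M^{k-s})$, uniformly in $J$. Taylor's formula for $\varphi$ then bounds the remainder by $O(M^{-(Q+1)(s-k)})=o(n^{-1/2})$.

Use the symmetry of $T^{(q)}_g$ to order the levels, then apply (3.2), and let $J\to\infty$. This gives

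$$T(f)=T(g)+\sum_{q=1}^Q\sum_F\sum_{\mathbf l}\omega_{\mathbf l}\,\Lambda^g_{q,F}[u_{l_1},\dots,u_{l_q}]+o(n^{-1/2}). \tag{5.3}$$

The series converges absolutely by Lemma 5.3, since all $\gamma_{j,F}$ are positive. Under (II) the same argument, with $n$ fixed and $K_Mf$ in place of $g$, shows that the limit defining $T(f)$ exists and is bounded on $\mathcal F$.

We compare (4.1) with (5.3), for three groups of blocks.

*The block $\mathbf l=0$.* It is retained on every face, so its contributions add up to a multiple of $T^{(q)}_g[\hat u_0^1,\dots,\hat u_0^q]$. Expand this into means and noise terms. In each term with a noise factor, use symmetry to move that factor to the first position before applying (3.2). Lemma 5.3 and (5.1) bound the standard deviation by a multiple of

$$\sum_FN_0^{-\gamma^*_{1,F}-\dim F/2}\lesssim N_0^{-\kappa}.$$

*The blocks $(l_1,0,\dots,0)$ with $l_1\ge1$, on $F=X$.* Here $\alpha_1=0$, $\gamma_1=s$ and $V=2^{sl_1}N_0^{-d/2}$. By Lemma 5.3 the discarded blocks add up to $O(N_0^{-\gamma_1^*-d/2})$.

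The retained blocks have a common weight. Their first arguments telescope to $\hat K^1_{N'}-\hat K^1_{N_0}$ for some $N'\ge N_0$. The mean of this function is $O(N_0^{-s})$. By Lemma 5.1, its noise $\xi$ satisfies

$$\mathbb E\Big(\int h\,\xi\Big)^2\lesssim\frac1n\int h^2\asymp N_0^{-2s-d}\int h^2.$$

These are the only properties of the first argument that the proof of Lemma 5.3 uses. That proof therefore applies with $\mathbf l=0$, now for every nonempty $A$, and bounds the standard deviation by $O(N_0^{-\gamma_1^*-d/2})$. By (5.1), both the bias and the standard deviation are $O(N_0^{-\kappa})$.

*All other blocks.* By Lemma 5.3, a discarded block contributes $O(B)$ to the root mean square error and a retained block $O(BV)$. Blocks are retained exactly when $V\le1$. Minkowski's inequality and Lemma 5.4 bound the total by $O(N_0^{-\kappa})$.

Hence the conditional mean square error on $\Omega$ is $O(n^{-2a})$. Truncation to $[-n,n]$ does not increase it, and limits the contribution of $\Omega^c$ to $O(n^2\,\mathbb P(\Omega^c))=o(1/n)$. ■

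**Proof of Theorem 4.1(ii).** We use a standard testing bound. Take two priors on $\mathcal F$. Suppose that the prior means of $T$ differ by $\Delta>0$ and that its prior standard deviations are at most $v$. Let $P_0,P_1$ be the two mixture laws of the sample, and let $H^2=\int(\sqrt{dP_1}-\sqrt{dP_0})^2$. Let $\tilde T$ have maximal root mean square error $R$, and let $W$ be $\tilde T$ minus the first prior mean. By the Cauchy–Schwarz inequality,

$$\Delta-2R\le|\mathbb E_1W-\mathbb E_0W|\le H\big(\|W\|_{L_2(P_0)}+\|W\|_{L_2(P_1)}\big)\le2H(R+v+\Delta). \tag{5.4}$$

So $R_n\gtrsim\Delta$ if $v\lesssim\Delta$ and $H$ is at most a sufficiently small constant.

Suppose first that $a=1/2$. Choose $f_0,f_1\in\mathcal F$ with $T(f_0)\neq T(f_1)$, and put $f_t=(1-t)f_0+tf_1$. The function $t\mapsto T(f_t)$ is smooth under (I) and a polynomial under (II). It therefore has a nonzero derivative at some $t\in(0,1)$. Since $|f_1-f_0|\le f_t/\min(t,1-t)$, the $\chi^2$-divergence of $f_{t+h}$ from $f_t$ is $O(h^2)$. Apply (5.4) to the point masses at $f_t$ and $f_{t+h}$, with $h$ a small multiple of $n^{-1/2}$.

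From now on let $a<1/2$. Among the pairs with $a_{q,F}=a$, choose one with $q$ largest. Write $m=\dim F$, $\gamma=\gamma_{q,F}$ and $\eta_{j,G}=\gamma_{j,G}+\dim G$.

*Step 1: consequences of minimality.* For every face $G\supset F$ we claim that

$$\eta_{j,G}\ge\gamma+m/2\quad\text{for all }j, \tag{5.5}$$

$$\eta_{j,G}>\gamma+m\quad\text{if }j\ge q\text{ and }(j,G)\ne(q,F). \tag{5.6}$$

We may assume that $\gamma_{j,G}$ is finite. By (5.1),

$$\eta_{j,G}-m/2\ge\gamma_{j,G}+\dim G/2\ge\kappa=\kappa_{q,F}\ge\gamma,$$

which is (5.5). If (5.6) fails, then $0<\gamma_{j,G}\le\gamma-c$ with $c=\dim G-m$. Hence

$$\kappa_{j,G}\le\frac{2q\tau(\gamma-c)}{2q\tau-m-c}\le\frac{2q\tau\gamma}{2q\tau-m}=\kappa.$$

The second inequality is strict if $c>0$, because $\gamma<2q\tau-m$. This contradicts minimality. If $c=0$, then $(j,F)$ is a minimizing pair with $j>q$, contrary to the choice of $q$.

*Step 2: a base density.* Choose a tuple $\boldsymbol\alpha$ of length $q$ that is active on $F$ and has $|\boldsymbol\alpha|=D_{q,F}$. By continuity, $c_{F,\boldsymbol\alpha}(x_0,y)\ne0$ for some $x_0$ in the relative interior of $F$ and some $y$ with $y_0>0$. Choose a smooth positive density $f_0$ whose derivatives at $x_0$, up to order $2k$, are given by $y$. All we require of the model is

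$$b<\min f_0,\qquad\|f_0\|_s<L.$$

In the analytic case $c_{F,\boldsymbol\alpha}(x_0,\cdot)$ cannot vanish on an open set. Then $y$ can be taken arbitrarily close to $(1,0,\dots,0)$, and $f_0$ arbitrarily close to $1$ in $\|\cdot\|_s$. So $b<1<L$ suffices.

*Step 3: a bump.* Relabel and reflect the coordinates so that, near $x_0$, the pair $(X,F)$ coincides with $(O,\mathbb R^m\times\{0\})$, where $O=\mathbb R^m\times[0,\infty)^{d-m}$. Let $U$ be a small compact neighbourhood of $x_0$ in the relative interior of $F$. For $x\in U$ and a smooth, compactly supported function $v$ on $O$, put

$$v^{x,N}(z)=N^{-s}v\big(N(z-x)\big).$$

For large $N$ its support meets only faces $G\supset F$. A change of variables in (3.2) gives

$$\big|\Lambda^{f_0}_{j,G}[v_1^{x,N},\dots,v_j^{x,N}]\big|\lesssim N^{-\eta_{j,G}}. \tag{5.7}$$

By (5.6), uniformly in $x\in U$,

$$N^{\gamma+m}\,T^{(q)}_{f_0}[v_1^{x,N},\dots,v_q^{x,N}]\ \to\ \Pi_x[v_1,\dots,v_q]:=\sum_{|\boldsymbol\alpha|=D_{q,F}}c_{F,\boldsymbol\alpha}\big(x,\partial f_0(x)\big)\int_{\mathbb R^m\times\{0\}}\prod_i\partial^{\alpha_i}v_i. \tag{5.8}$$

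As a limit of symmetric forms, $\Pi_{x_0}$ is symmetric. It is also nonzero. Indeed, the normal derivatives of $v_1$ on $\mathbb R^m\times\{0\}$ can be prescribed as arbitrary test functions, and the derivatives of $v_2,\dots,v_q$ at a point can be prescribed freely. So $\Pi_{x_0}=0$ would force all its coefficients to vanish, contrary to Step 2. By polarization there is a $\psi$ with $\Pi_{x_0}[\psi,\dots,\psi]\ne0$.

We can arrange that $\int_O\psi=0$. If $F\ne X$, add a function supported in the interior of $O$, which does not change $\Pi_{x_0}[\psi,\dots,\psi]$. If $F=X$, then $q\ge2$, and we subtract $2^{-d}\psi((\cdot-z)/2)$ for a distant $z$. This multiplies $\Pi_{x_0}[\psi,\dots,\psi]$ by $1+(-1)^q2^{-(q-1)d-D_{q,X}}\ne0$.

Finally, shrink $U$ so that $\Pi_x[\psi,\dots,\psi]$ has constant sign and is bounded away from zero on $U$.

*Step 4: the priors.* Choose $I\asymp N^m$ points $x_i\in U$ such that the supports of the functions $\psi_i=\psi^{x_i,N}$ are at least $1/N$ apart. If $m=0$, then $I=1$. For a small fixed $\delta\le1$, the functions

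$$f_\varepsilon=f_0+\sum_{i=1}^I\varepsilon_i\psi_i,\qquad\varepsilon\in[0,\delta]^I,$$

belong to $\mathcal F$, because $\int\psi_i=0$ and $\|f_\varepsilon-f_0\|_s\lesssim\delta$.

For $r=0,1$, let $\mu_r$ be the sum of a mass $1/2$ at zero and masses $2^{-q}\binom qj$ at the points $j\delta/q$ with $0\le j\le q$ and $j\equiv r\pmod2$. These are probability measures. Their difference is a multiple of a $q$th finite difference, so their moments agree up to order $q-1$ and differ at order $q$. Under prior $r$ the $\varepsilon_i$ are independent with law $\mu_r$.

Since the supports are disjoint,

$$T(f_\varepsilon)-T(f_0)=\sum_it_i(\varepsilon_i),\qquad t_i(\epsilon)=T(f_0+\epsilon\psi_i)-T(f_0).$$

Expand $t_i$ in powers of $\epsilon$ to a large fixed order $Q'\ge q$. The remainder is $O(N^{-(Q'+1)(s-k)})=o(N^{-\gamma-m})$ under (I), and zero under (II).

By (5.5) and (5.7), $|t_i|\lesssim N^{-\gamma-m/2}$. By independence, $v\lesssim N^{-\gamma}$. In the difference of the prior means of $t_i$, the terms of degree below $q$ cancel. Those of degree above $q$ are $o(N^{-\gamma-m})$, by (5.6) and (5.7). By (5.8) the terms of degree $q$ are of exact order $N^{-\gamma-m}$ and have a common sign. Hence

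$$v\lesssim N^{-\gamma}\asymp\Delta. \tag{5.9}$$

*Step 5: the Hellinger distance.* Let $C_i$ be the support of $\psi_i$, and put

$$\pi_i=\int_{C_i}f_0,\qquad\lambda_i=n\int\psi_i^2/f_0\lesssim nN^{-2\tau}.$$

Label each observation by the cell $C_i$, if any, that contains it. The labels have the same law under every $f_\varepsilon$. Given the labels, $P_0$ and $P_1$ are products over the cells, and they agree outside the cells. Relative to its version under $f_0$, the $i$th factor of $P_r$ has density

$$h_{i,r}=\int\prod_{t:\,Z_t\in C_i}\Big(1+\epsilon\,\frac{\psi_i}{f_0}(Z_t)\Big)\,d\mu_r(\epsilon).$$

The atom at zero gives $h_{i,0}\ge1/2$.

Under $f_0$, given the labels, the products of $(\psi_i/f_0)(Z_t)$ over different sets of observations in $C_i$ are orthogonal. A product of $j$ factors has second moment $(\lambda_i/(n\pi_i))^j$. If $C_i$ contains $n_i$ observations, the squared Hellinger distance between the $i$th factors is therefore at most

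$$2\,\mathbb E_{f_0}\big[(h_{i,1}-h_{i,0})^2\mid\text{labels}\big]\le2\sum_{j\ge q}\binom{n_i}j\Big(\frac{\lambda_i}{n\pi_i}\Big)^j.$$

The squared Hellinger distance is subadditive over products, and $\mathbb E\binom{n_i}j\le(n\pi_i)^j/j!$. Averaging over the labels gives

$$H^2\le2\sum_i\sum_{j\ge q}\frac{\lambda_i^j}{j!}.$$

Take $N=C\,n^{q/(2q\tau-m)}$ with $C\ge1$. Then $nN^{-2\tau}\le1$, and so

$$H^2\lesssim N^m\big(nN^{-2\tau}\big)^q=C^{\,m-2q\tau}.$$

The constants here and in (5.9) do not depend on $C$. For large fixed $C$, (5.4) gives $R_n\gtrsim N^{-\gamma}\asymp n^{-a}$. ■

**Proof of Corollary 4.1.** If a tuple is active on a face $F\ne X$, then $D_{1,F}\ge0$ by (O1), and $a_{1,F}<1/2$. For $q\ge2$, the inequality $a_{q,X}\ge1/2$ is equivalent to

$$s\ge\frac{D_{q,X}}{q-1}+\frac d{2q}.$$

By (O1) the right side is largest for $q=2$. This proves the criterion.

Now suppose that the criterion holds with $s>D_{2,X}+d/4$. Then $\min_{j\ge2}\kappa_{j,X}>\tau$. Replace the term $q=1$ in (4.1) by the average of $E_g$ over part $1$ minus $\int E_g\,g$. This is conditionally unbiased for the term $q=1$ in (5.3). We check that the terms with $q\ge2$ have error $o(n^{-1/2})$ on $\Omega$.

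For blocks with $p\ge2$, the indices $i$ and $j$ in the proof of Lemma 5.4 are at least $2$, because $\theta_1=1$. So that proof gives $o(N_0^{-\tau})$.

For blocks with $p=1$ and $q\ge2$, the second argument has level $0$, and $|\alpha_2|\le D_{2,X}<s$. We bounded the mean and the pointwise standard deviation of this factor by a multiple of $\sigma_2=1$. Both are in fact $O(M^{|\alpha_2|-s})=o(1)$. So these blocks also contribute $o(n^{-1/2})$.

Finally, $\|E_g-E_f\|_\infty\to0$ on $\Omega$. The modified estimator thus equals $T(f)$ plus the centered average of $E_f$ over part $1$, up to $o_P(n^{-1/2})$. Let $\tilde T$ be its average over the $Q+1$ cyclic shifts of the parts. ■

**Proof of Corollary 4.2.** For $|\beta|=2k$, the derivative $\partial E/\partial y_\beta$ is $(-1)^k$ times the coefficient of $\zeta^\beta$ in the polynomial that defines nondegeneracy. So $D_{2,X}=2k$ and $a_{2,X}=4(s-k)/(4s+d)$. For $q\ge2$ and a face $F$ of codimension $c$, (O3) gives

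$$a_{q,F}\ge\frac{q\,\big(q(s-k)+c\big)}{2q\tau-d+c}\ge\frac{q^2(s-k)}{2q\tau-d}\ge a_{2,X}.$$

The last step uses that $q^2/(2q\tau-d)$ is increasing for $q\ge2$. The remaining terms in (3.3) are those with $q=1$. ■

**Proof of Corollary 4.3.** The cofactor matrix of a Hessian has divergence zero. For $\int f\det\nabla^2f$, two integrations by parts therefore give $E=(d+1)\det\nabla^2f$. Hence $D_{q,X}=2(q-1)$ for $q\le d+1$, and $D_{q,X}=-\infty$ for larger $q$. Condition (II) holds when $s>2d/(d+1)$.

For the other functional the same calculation, with $\ell=-\log f$, gives

$$E=(d+1)\det\nabla^2\ell-\nabla\ell^{\top}\big(\operatorname{cof}\nabla^2\ell\big)\nabla\ell.$$

This is a sum of monomials of total order $2d$ in the first and second derivatives of $f$, multiplied by powers of $1/f$. Its part of degree $d$ in the second derivatives is $(d+1)(-f)^{-d}\det\nabla^2f$. So again $D_{q,X}=2(q-1)$ for $q\le d+1$, while $D_{q,X}\le2d$ for larger $q$. These larger $q$ do not affect the minimum, because

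$$a_{q,X}=\frac{q^2}{2q\tau-d}\Big(s-\frac{D_{q,X}}q\Big)>a_{d+1,X}.$$

Both integrands are analytic. Neither functional is constant on $\mathcal F$, since $E_f$ is a nonconstant function for $f=1+\epsilon\sum_i\cos(2\pi x_i)$ and small $\epsilon>0$. Theorem 4.1 gives the rate.

For $1\le q\le d$, clearing denominators shows that $a_{q+1,X}-a_{q,X}$ has the sign of

$$h_q(s)=(s-2)\big(2q(q+1)s+(q^2-q-1)d\big)-2d.$$

Here $h_1(s)=s(4s-8-d)$. For $q\ge2$, the function $h_q$ is negative on $(0,2]$ and increases to infinity on $[2,\infty)$. Thus each $h_q$ has a single positive zero $s_q>2$, and $s_1=2+d/4$. Since $h_{q+1}>h_q$ on $(2,\infty)$, the zeros decrease strictly in $q$. The signs of the differences $a_{q+1,X}-a_{q,X}$ now identify the minimizer as stated. ■

## References

1. Baer E, Jerison D. Optimal function spaces for continuity of the Hessian determinant as a distribution. *J Funct Anal*. 2015; 269:1482–1514. (Background on Hessian determinants of functions with fewer than two derivatives, as in Corollary 4.3.)
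2. Bickel PJ, Ritov Y. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser A*. 1988; 50:381–393.
3. Birgé L, Massart P. Estimation of integral functionals of a density. *Ann Statist*. 1995; 23:11–29.
4. Chaubet Y, Divol V. Minimax spectral estimation of weighted Laplace operators. 2025. arXiv:2511.22694.
5. Chen X, Gao WY. Thin sets are not equally thin: minimax learning of submanifold integrals. 2025. arXiv:2507.12673.
6. Goldenshluger A, Lepski OV. Minimax estimation of norms of a probability density: I. Lower bounds; II. Rate-optimal estimation procedures. 2020. arXiv:2008.10979; arXiv:2008.10987.
7. Kerkyacharian G, Picard D. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann Statist*. 1996; 24:485–507.
8. Laurent B. Efficient estimation of integral functionals of a density. *Ann Statist*. 1996; 24:659–681.
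9. Laurent B. Estimation of integral functionals of a density and its derivatives. *Bernoulli*. 1997; 3:181–211.
10. Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. *Probab Theory Related Fields*. 1999; 113:221–253.
11. Mukherjee R, Tchetgen Tchetgen E, Robins J. Lepski's method and adaptive estimation of nonlinear integral functionals of density. 2015. arXiv:1508.00249.
12. Olver PJ. *Applications of Lie Groups to Differential Equations*. 2nd ed. Springer; New York: 1993.
13. Robins J, Li L, Tchetgen E, van der Vaart A. Higher order influence functions and minimax estimation of nonlinear functionals. In: *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS; 2008. p. 335–421.
14. Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. *Electron J Stat*. 2009; 3:1305–1321.
15. Tchetgen E, Li L, Robins J, van der Vaart A. Minimax estimation of the integral of a power of a density. *Statist Probab Lett*. 2008; 78:3307–3311.
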